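# The Value of Temporal Dependency in Auto-Regressive Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rewards of a multi-armed bandit follow auto-regressive (AR) processes, an oracle that watches all $k$ arms earns on the order of $\sqrt{\log k}$ per round. A learner watches one arm at a time, and its information goes stale. This paper determines how much of the oracle's reward the learner can keep. The answer is an explicit functional $\Gamma_k$ of the forecast error variance plotted against the logarithm of the forecast horizon. The same functional gives the ground-state energy of the continuous random energy model. No algorithm earns more than $\Gamma_k$. We propose an algorithm of nested tournaments that earns $\Gamma_k-O_p(\sqrt{\log(2+\Gamma_k)})$, uniformly over $k$ and over all stationary Gaussian AR-$p$ models, and we show that this error term cannot be improved in general. Finally, we extend the formula to long-memory rewards and characterize when the optimal reward stays bounded as arms are added.

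## 1. Introduction

In recommendation and online advertising, the value of each option drifts over time, and recent observations help to predict it. Chen, Golrezaei, and Bouneffouf (2023) model this with a multi-armed bandit (MAB) whose arms follow AR processes. Their algorithm is analyzed for AR-1 rewards with parameter $\alpha$ and at most $\mathcal K(\alpha)\approx 1/(1-\alpha)$ arms. They also test a version for AR-$p$ rewards, without a guarantee, and suggest studying models that combine long-term and short-term changes.

Their condition compares the number of arms with the memory of the rewards. This raises a question about the model itself: *how much is a large catalogue of arms worth, when the rewards have a given temporal dependency?* We take the arms to be independent, identically distributed and centered, so that all reward comes from temporal dependency. Two challenges arise.

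1. A general AR process has several memory lengths. Its slow components can be tracked on many arms and its fast components on only a few, yet a single arm must be good in all of them at once.
2. The learner sees only the sum of the components. Some of them may oscillate, so the arms worth tracking can change from round to round.

We show that *one curve, the forecast error variance as a function of log horizon, determines the optimal reward, including its leading constant.*

### 1.1. Main Contributions

We define the *forecast value* $\Gamma_k$ (Definition 2) and prove that it bounds the expected reward of every algorithm in every round (Theorem 1). This holds for every Gaussian linear process, even if a pull reveals the entire past of the pulled arm.

We then present an algorithm, NEST, that attains $\Gamma_k$ up to $O_p(\sqrt{\log(2+\Gamma_k)})$ for every AR-$p$ model (Theorem 2). The roots may be repeated, complex, or arbitrarily close to the unit circle, and $k$ is unrestricted. The order of the error is optimal for the class of models covered by the theorem (Proposition 1). As a consequence, the optimal normalized regret is asymptotically a squared Hellinger distance (Corollary 1).

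For rewards with a monotone impulse response, we prove the formula with no dependence on the order (Theorem 3). The optimal reward is then bounded in $k$ exactly when a series of Dudley–Fernique type converges (Corollary 2).

### 1.2. Related Work

One line of work bounds the steady state regret of restless bandits, beginning with the Brownian arms of Slivkins and Upfal (2008). For truncated AR-1 arms with noise level $\sigma$, Chen et al. (2023) obtain $\tilde O(k^3\alpha^2\sigma^2)$ when $k\le\mathcal K(\alpha)$. Liu et al. (2023) and Min and Russo (2023) give information-theoretic bounds, which also grow polynomially in $k$ for unstructured arms. These bounds are informative when all arms can be tracked. Our results are most informative when they cannot, and they do not refine the small-regret rates.

Kuhn et al. (2015) study index policies for Gaussian AR-1 arms, and Gornet and Sinopoli (2024) study linear Gaussian systems. The closest precedent for Theorem 1 is due to Grünewälder and Khaleghi (2019). They show that, for $\varphi$-mixing rewards in $[0,1]$, switching gains at most $2\varphi_1$ per round, whatever the number of arms. That bound does not apply to Gaussian AR rewards. We know of no earlier result that identifies the optimal reward of many-armed AR-$p$ bandits, even up to a constant factor.

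Our formula comes from another field. Bovier and Kurkova (2004), extending Derrida (1985), express the maximum of a hierarchical Gaussian field through the concave hull of its covariance. Lemma 1 is a discrete form of the known variational description of that maximum (see Addario-Berry and Maillard 2020, Section 1.1). Our arms are independent, and the hierarchy arises from the limit of one observation per round. We also use a standard selection-bias argument (see Russo and Zou 2016) and staged elimination, familiar from best-arm identification (Karnin et al. 2013).

## 2. Preliminaries

**Rewards.** There are $k\ge2$ arms. Arm $i$ has reward
$$R_i(t)=\sum_{n\ge0}\langle c_n,\epsilon_i(t-n)\rangle,\qquad \sum_{n\ge0}|c_n|^2=1,$$
where the innovations $\epsilon_i(t)$, $t\in\mathbb Z$, are independent standard Gaussian vectors in $\mathbb R^d$. The coefficients $c_n\in\mathbb R^d$ are known. As in the AR-$p$ model of Chen et al. (2023), and unlike their AR-1 model, rewards are not truncated. Set
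$$g_n=(c_n,c_{n+1},\dots)\in\ell^2,\qquad q(n)=\|g_n\|^2 .$$
Thus $1-q(n)$ is the error variance of an $n$-step forecast made from past innovations.

The model has *order at most $p$* if $g_0,g_1,\dots$ span a space of dimension at most $p$. This holds for every stationary AR-$p$ process, since its coefficients satisfy the AR recursion. It also holds for ARMA$(p,p-1)$ processes and for sums of $p$ independent AR-1 processes. Adding observation noise raises the order by at most one.

**Feedback structure and goal.** In round $t\ge1$, an algorithm $\mathcal A$ chooses an arm $I_t$ using its earlier observations and private randomness. It then observes $R_{I_t}(t)$. Let $r_i(t)$ be the conditional mean of $R_i(t)$ given all innovations before $t$.

**Definition 1 (Steady state reward and regret).**
$$V(\mathcal A)=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E R_{I_t}(t),\qquad 
\overline{\mathrm{REG}}_{\mathcal A}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\big[\max_i r_i(t)-r_{I_t}(t)\big].$$
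The optimal reward is $V_k=\sup_{\mathcal A}V(\mathcal A)$.

Let $M(b)$ be the expected maximum of $b$ independent standard Gaussians. Then
$$\overline{\mathrm{REG}}_{\mathcal A}=\sqrt{q(1)}\,M(k)-V(\mathcal A).$$
We use the standard estimate, with an absolute constant $C_0$,
$$\sqrt{2y}-C_0\le M(\lfloor e^y\rfloor)\le\sqrt{2y}\qquad(y\ge0).\tag{1}$$
Below, $c$ and $C$ denote positive absolute constants, and $C_p$ depends only on $p$. Their values may change from line to line. For random variables, $\|\cdot\|$ is the $L^2$ norm.

**Definition 2 (Forecast value).** Let $F_k$ be the least concave majorant, on $[0,\log k]$, of the points $(\log n,\ q(1)-q(n))$ for $1\le n<k$ and the point $(\log k,\ q(1))$. Set
$$\boxed{\ \Gamma_k=\int_0^{\log k}\sqrt{2F_k'(u)}\,du.\ }$$

Call a nonnegative sequence $(x_s)_{s\ge0}$ *admissible* if
$$\sum_{s<n}x_s^2\le2\log\min(n,k)\quad\text{for all }n\ge1 .$$

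**Lemma 1.** *$\Gamma_k$ is the maximum of $\sum_s|c_s|x_s$ over admissible sequences.*

The proof is in Appendix A. Taking $x_s$ proportional to $|c_s|\mathbf 1\{s\ge n\}$ gives the first inequality below, and Cauchy–Schwarz gives the second:
$$\sqrt{2q(n)\log\min(n,k)}\le\Gamma_k\le\sqrt{2\log k}.\tag{2}$$

## 3. Regret Lower Bound

**Theorem 1.** *For every model, every algorithm and every round $t$,*
$$|\mathbb E R_{I_t}(t)|\le\Gamma_k .$$
*Hence $\overline{\mathrm{REG}}_{\mathcal A}\ge\sqrt{q(1)}M(k)-\Gamma_k$. This remains true if each pull reveals all present and past innovations of the pulled arm.*

The idea is that the last $n$ innovations can have been inspected on at most $n$ arms.

**Lemma 2.** *Fix $t,n\ge1$ and let $\xi_i=(\epsilon_i(t-s))_{0\le s<n}$. Let $\theta$ be the first round in the window $(t-n,t]$ in which arm $I_t$ is pulled. For every measurable $\phi\ge0$ and every round $s$,*
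$$\mathbb E[\phi(\xi_{I_t})\mathbf 1\{\theta=s\}]\le\mathbb E\phi(\xi_1),\qquad \mathbb E\phi(\xi_{I_t})\le\min(n,k)\,\mathbb E\phi(\xi_1).$$

*Proof.* Let $\mathcal E_i$ be the event that the first pull of arm $i$ in the window occurs in round $s$. Changing $\xi_i$ changes nothing that the algorithm sees before it first pulls $i$ in the window. So $\mathcal E_i$ is independent of $\xi_i$. The events $\mathcal E_i$ are disjoint, and therefore
$$\mathbb E[\phi(\xi_{I_t})\mathbf 1\{\theta=s\}]\le\sum_i\mathbb E[\phi(\xi_i)\mathbf 1_{\mathcal E_i}]\le\mathbb E\phi(\xi_1).$$
Summing over $s$ gives the factor $n$. The factor $k$ follows from $\phi(\xi_{I_t})\le\sum_i\phi(\xi_i)$. ∎

*Proof of Theorem 1.* Let $z=\mathbb E\xi_{I_t}$ and $\phi(\xi)=e^{\langle z,\xi\rangle}$. By Jensen's inequality and Lemma 2,
$$e^{|z|^2}\le\min(n,k)\,e^{|z|^2/2}.$$
This holds for every $n$, so $x_s=|\mathbb E\epsilon_{I_t}(t-s)|$ is admissible. The series defining each of the $k$ rewards converges in $L^2$, so we may take expectations term by term. Lemma 1 gives $|\mathbb ER_{I_t}(t)|\le\sum_s|c_s|x_s\le\Gamma_k$. The proof of Lemma 2 is unchanged under the richer feedback. ∎

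## 4. Algorithm NEST

NEST stands for Nested Elimination on Separated Time scales. It has $J$ levels. Level $J$ tests many arms at long intervals and keeps those whose slowest component is high. Each lower level tests the survivors more often, and selects on the next faster component.

**Epochs and colors.** Level $j$ has four positive integer parameters: a lag $a_j$, an epoch length $N_j$, a number of sweeps $m_j$, and a group size $b_j$. We require
$$a_1<\dots<a_J,\qquad N_j\mid N_{j+1},\qquad K_j:=b_1\cdots b_j\le\min(a_j,k),$$
with $K_0=1$. Time is cut into consecutive level-$j$ epochs of length $N_j$. The rounds of an epoch are colored with at most $D_j$ colors, in the same way in every epoch. Colors handle seasonality: rounds of one color will have nearly the same long-range forecast.

> **Algorithm 1 (NEST).** Run $\mathrm{Serve}(J,\{1,2,\dots\},(1,\dots,K_J))$.
>
> The procedure $\mathrm{Serve}(j,U,\text{list})$ takes a set $U$ of rounds and an ordered list of $K_j$ arms.
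>
> 1. If $j=0$, pull the listed arm in every round of $U$. These are the *exploitation rounds*.
> 2. Otherwise, split $U$ into *classes* by level-$j$ epoch and color. In each class $s_1<s_2<\cdots$, do the following for as long as rounds remain.
>
>    (a) **Test.** For $0\le h<m_j$ and $1\le r\le K_j$, pull the $r$-th listed arm in round $s_{ha_j+r}$. In the other rounds among the first $(m_j+1)a_j$ of the class, pull arm 1 and ignore its reward.
>
>    (b) **Score.** Give each listed arm $i$ the score $Z^i_j$ defined below.
>
>    (c) **Eliminate.** Cut the list into consecutive groups of $b_j$ arms, and keep the top scorer of each group. Run $\mathrm{Serve}(j-1,\cdot,\cdot)$ on the remaining rounds of the class, with these winners listed in order.

The classes at a given level are disjoint deterministic sets of rounds. The calls can therefore be interleaved in time without conflict.

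**Scores.** Fix a level-$j$ class and the higher-level classes containing it. If arm $i$ reaches this class, its position in the list is $\lceil iK_j/K_J\rceil$. Its test rounds are therefore deterministic. Let $Y^i_j$ be the average of $R_i$ over those rounds. This Gaussian variable is defined whether or not the arm reaches the class.

Let $W^i_j$ be $Y^i_j$ minus its $L^2$ projection onto the span of $Y^i_{j+1},\dots,Y^i_J$, and set
$$Z^i_j=W^i_j/\|W^i_j\|.$$
If $\|W^i_j\|=0$, let $Z^i_j$ be an independent standard Gaussian instead. The projection coefficients depend only on the model and the schedule. An arm that reaches level $j$ has been tested at all higher levels, so its score can be computed.

## 5. Regret of Algorithm NEST

**Theorem 2.** *For every model of order at most $p$ and every $k\ge2$, NEST can be tuned so that*
$$\Gamma_k-C_p\sqrt{\log(2+\Gamma_k)}\ \le\ V(\mathrm{NEST})\ \le\ V_k\ \le\ \Gamma_k .$$

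By (2), the optimal regret is therefore
$$\sqrt{2q(1)\log k}-\Gamma_k+O_p\big(\sqrt{\log\log 3k}\big).$$
By Theorem 1, seeing the whole history of each pulled arm would add no more than the error term. That term is of the right order.

**Proposition 1.** *There are models of order at most 3, and numbers of arms $k$, for which $\Gamma_k$ is arbitrarily large and $V_k\le\Gamma_k-c\sqrt{\log\Gamma_k}$.*

The proof is in Appendix B. We next consider the *normalized regret*, that is, the regret divided by the oracle's reward.

**Corollary 1.** *Let $k\to\infty$, and let the model vary with $k$, with bounded order and with $q(1)$ bounded away from zero. Put $f(x)=F_k(x\log k)/q(1)$. The optimal normalized regret is*
$$\frac12\int_0^1\Big(1-\sqrt{f'(x)}\Big)^2dx+o(1).$$
*It tends to zero if and only if*
$$\kappa:=\max_{1\le n<k}\Big\{1-\frac{q(n)}{q(1)}-\frac{\log n}{\log k}\Big\}\to0 .$$

*Proof.* By Theorem 2 and (1), the optimal normalized regret is $1-\int_0^1\sqrt{f'}+o(1)$. Since $\int_0^1f'=1$, the main term is the displayed squared Hellinger distance between $f'$ and the uniform density. By concavity, their total variation distance is $\max_x(f(x)-x)=\kappa$. The standard comparison of the two distances places the main term in $[\kappa^2/2,\kappa]$. ∎

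In words, bandit feedback is asymptotically free exactly when, for every $x\in(0,1)$, at most a fraction $x$ of the predictable variance is lost within $k^x$ rounds.

## 6. Proof of Theorem 2

The proof has four steps. Step 1 bounds the reward of an exploitation round, and Step 2 bounds the cost of the other rounds. Step 3 fixes a grid of time scales. These three steps hold for every model. Step 4 uses the finite order to place the levels.

**Step 1: Reward of an exploitation round.** We omit the arm index when discussing a single arm. Define
$$S_j(t)=\sum_{n\ge a_j}\langle c_n,\epsilon(t-n)\rangle,\qquad v_j=q(a_j)-q(a_{j+1}),$$
where $a_{J+1}=\infty$ and $q(\infty)=0$. Let $\delta_j$ be the largest value of $\|S_j(t)-S_j(t')\|$ over rounds with the same level-$j$ epoch and color. Put $\eta_j=\delta_j+m_j^{-1/2}$.

**Lemma 3.** *In every exploitation round $t$,*
$$\mathbb ER_{I_t}(t)\ge B:=\sum_{j=1}^JM(b_j)\big(\sqrt{v_j}-2\eta_j\big).$$

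*Proof.* Consider the chain of classes that contain $t$, and fix an arm. Its level-$j$ test rounds are at least $a_j$ apart, and none is later than $t-a_j$. At these rounds $s$, the variables $R(s)-S_j(s)$ use disjoint innovations and have variance at most one. Hence
$$\|Y_j-S_j(t)\|\le\eta_j .$$

Let $H_j$ be the closed linear span of the arm's innovations up to time $t-a_j$, and let $H_{J+1}=\{0\}$. The projection of $R(t)$ onto $H_j$ is $S_j(t)$, and $Y_l\in H_j$ for all $l\ge j$. Therefore
$$\|W_j\|\ge\operatorname{dist}(Y_j,H_{j+1})\ge\operatorname{dist}(S_j(t),H_{j+1})-\eta_j=\sqrt{v_j}-\eta_j .$$
Since $W_j\in H_j$ and $\langle W_j,Y_j\rangle=\|W_j\|^2$, we also have
$$\langle W_j,R(t)\rangle=\langle W_j,S_j(t)\rangle\ge\|W_j\|^2-\eta_j\|W_j\|.$$
Together these give
$$\beta^i_j:=\mathbb E[Z^i_jR_i(t)]\ge\sqrt{v_j}-2\eta_j .$$
This also holds when $\|W_j^i\|=0$, since then $\beta^i_j=0$ and $\sqrt{v_j}\le\eta_j$.

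The scores $Z^i_j$, for $i\le K_J$ and $j\le J$, are independent standard Gaussians, and they determine $I_t$. The remainder $R_i(t)-\sum_j\beta^i_jZ^i_j$ is centered and independent of all the scores. Thus
$$\mathbb ER_{I_t}(t)=\sum_{i,j}\beta^i_j\,\mathbb E\big[Z^i_j\mathbf 1\{I_t=i\}\big].$$

Each level-$j$ winner has expected level-$j$ score $M(b_j)$. Given the scores at levels $j$ and above, $I_t$ is uniform among these winners. So $\mathbb EZ^{I_t}_j=M(b_j)$. The symmetries of the tournament tree act transitively on the arms and preserve the law of the scores. Hence $\mathbb E[Z^i_j\mathbf 1\{I_t=i\}]=M(b_j)/K_J\ge0$ for each $i$, and the lemma follows. ∎

**Step 2: Cost of the other rounds.** A level-$j$ epoch lies within a single epoch of each higher level. It therefore contains at most $D_j\cdots D_J$ level-$j$ classes. The long-run fraction of non-exploitation rounds is at most
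$$\psi=\sum_j\frac{(m_j+1)a_j}{N_j}\,D_j\cdots D_J .$$
Suppose $\psi<1$. Then exploitation rounds exist, so $B\le\Gamma_k$ by Theorem 1. The same theorem shows that every other round has expected reward at least $-\Gamma_k\ge B-2\Gamma_k$. Consequently
$$V(\mathrm{NEST})\ge B-2\psi\Gamma_k.\tag{3}$$

**Step 3: A grid of time scales.** Fix an integer $A\ge8$ and let $G=\lceil\Gamma_k\rceil$. We may assume that $G$ exceeds a large constant depending on $A$. Otherwise we take $J=0$, earn zero, and absorb $\Gamma_k$ into the error term. Define
$$\lambda_l=G+l,\qquad n_0=1,\qquad n_{l+1}=2\lambda_l^A\,n_l .$$
*Band* $l$ is the interval of lags $[n_l,n_{l+1})$, and its *mass* is $\mu_l=q(n_l)-q(n_{l+1})$. For large $G$ we have $\log(2\lambda_l^A)\le\lambda_l$, so
$$l\le\log n_l,\qquad\log n_{l+1}\le\lambda_l^2.\tag{4}$$

Given bands $1\le l_1<\dots<l_J$, set
$$a_j=n_{l_j},\qquad N_j=\lambda_{l_j}^Aa_j,\qquad m_j=\lambda_{l_j}^6,\qquad b_j=\lfloor e^{y_j}\rfloor .$$
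We will choose the numbers $y_j\ge0$ and the colorings so that
$$y_1+\dots+y_j\le\log\min(a_j,k)\ \text{ for all }j,\qquad D_1\cdots D_J\le G^{A-8}.\tag{5}$$
These parameters meet the requirements of Section 4. They give $\psi\le2\sum_{l\ge1}\lambda_l^{-2}\le2/G$. By (1) and (4), they also give $2\sum_jM(b_j)m_j^{-1/2}\le3/G\le1$. Now (1) and (3) yield
$$V(\mathrm{NEST})\ge\sum_j\sqrt{2y_jv_j}-C_0\sum_j\sqrt{v_j}-2\sum_j\delta_j\sqrt{2y_j}-5.\tag{6}$$

To bound $\delta_j$, it suffices by stationarity to consider the first epoch. Let $0\le h<N_j$. In $S_j(1+h)$, the innovations up to time $1-a_j$ have coefficient sequence $g_{a_j+h}$. The remaining terms have lags in $[a_j,a_j+h)$, which lies in band $l_j$. Hence, for $0\le h,h'<N_j$,
$$\|S_j(1+h)-S_j(1+h')\|\le\|g_{a_j+h}-g_{a_j+h'}\|+2\sqrt{\mu_{l_j}}.\tag{7}$$

**Step 4: Placing the levels.** Take $A=8+2p^2$. The left shift $L$, which sends $g_n$ to $g_{n+1}$, is a contraction of $E=\operatorname{span}\{g_n\}$, and its powers tend to zero. Each of its at most $p$ eigenvalues $z$ thus has a finite *relaxation time* $1/\log(1/|z|)$, taken to be $0$ when $z=0$.

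Call band $l$ *active* if $l=0$ or some relaxation time lies in $[n_{l-1},n_{l+2})$. Call it *quiet* otherwise. The following lemma is proved in Appendix C.

**Lemma 4.** *Every quiet band satisfies $\sqrt{\mu_l}\le C_p\lambda_l^{-4}$.*

Each relaxation time activates at most three bands, and these are consecutive. So there are at most $3p+1$ active bands. They form an initial run and $J\le p$ further maximal runs. Let $l_j$ be the quiet band just before the $j$-th further run, and let $a'_j$ be the right endpoint of that run. Then $a'_j\le a_{j+1}$.

Let $x$ attain the maximum in Lemma 1, and let $2h_j$ be the sum of $x_s^2$ over the $j$-th further run. We apply Cauchy–Schwarz to each part of $\sum_s|c_s|x_s$. The initial run contributes at most $\sqrt{2\log n_{3p+1}}\le C_p\sqrt{\log G}$. By Lemma 4 and (4), the quiet bands contribute at most $C_p\sum_l\lambda_l^{-3}\le C_p$. Thus
$$\Gamma_k\le\sum_j\sqrt{2h_jv_j}+C_p\sqrt{\log G}.\tag{8}$$

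*Group sizes.* Put $w_j=\log(a'_j/a_j)$ if $a_j<k$, and $w_j=0$ otherwise. Let $y_j=\max(h_j-w_j,0)$. It suffices to check the first condition of (5) when $y_j>0$. In that case,
$$\sum_{i\le j}y_i\le\sum_{i\le j}h_i-w_j\le\log\min(a'_j,k)-w_j\le\log\min(a_j,k).$$

If $a_j<k$, write $u=\log a_j$. By (4), $w_j\le C_p\log(G+u)$, and by (2), $v_j\le q(a_j)\le\min(1,G^2/u)$. Since $\log(G+u)/u$ is decreasing, $w_jv_j\le C_p\log G$. Therefore, for every $j$,
$$\sqrt{2h_jv_j}\le\sqrt{2y_jv_j}+C_p\sqrt{\log G}.\tag{9}$$

*Colors.* The vectors $g_{a_j+h}$ lie in a ball of radius $\sqrt{q(a_j)}$ in $E$. Cover this ball by at most $(1+2G)^p\le G^{2p}$ balls of radius $\sqrt{q(a_j)}/G$. Color round $1+h$ by a ball that contains $g_{a_j+h}$. Then $D_1\cdots D_J\le G^{2p^2}$, so (5) holds. By (7), (2), (4) and Lemma 4,
$$\delta_j\sqrt{2y_j}\le\frac{2\Gamma_k}{G}+2\lambda_{l_j}\sqrt{2\mu_{l_j}}\le C_p .$$

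Substituting this bound, (8) and (9) into (6), and using $J\le p$, gives $V(\mathrm{NEST})\ge\Gamma_k-C_p\sqrt{\log G}$. The upper bound is Theorem 1. ∎

## 7. A Case Study on Short-Term and Long-Term Changes

**One time scale.** For AR-1 rewards with $\alpha\in(0,1)$, we have $q(n)=\alpha^{2n}$. Let $\tau=1/(1-\alpha)$ and $m=\min(k,\tau)$. Then
$$\Gamma_k=\sqrt{2\log m}+O(1).$$
For the lower bound, assume $m\ge3$ and use (2) with $n=\lceil m/\sqrt{\log m}\rceil$ and $\alpha^n\ge1-n/\tau$. For the upper bound, use (2) if $k\le\tau$. Otherwise apply Cauchy–Schwarz in Lemma 1 to blocks of $n=\lceil\tau\log2\tau\rceil$ lags. This gives
$$\Gamma_k\le\sum_{l\ge0}(2\tau)^{-l}\sqrt{2\log((l+1)n)}=\sqrt{2\log\tau}+O(1).$$

In the untruncated model, the optimal reward thus saturates at about $\tau$ arms, which is the scale of $\mathcal K(\alpha)$. With $k\approx\tau^z$ arms and $z>1$, the optimal normalized regret tends to $1-z^{-1/2}$.

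**Two time scales.** Let each reward be the sum of two independent AR-1 processes. Give them variances $v$ and $1-v$ and memories $\tau=k^x$ and $\tau=k^y$, where $0<v<1$ and $0<x<y\le1$. The function $f$ of Corollary 1 converges to the concave majorant of $(0,0)$, $(x,v)$, $(y,1)$ and $(1,1)$. Hence
$$\frac{V_k}{\sqrt{2\log k}}\longrightarrow\begin{cases}\sqrt y,& v\le x/y,\\[2pt] \sqrt{vx}+\sqrt{(1-v)(y-x)},& v>x/y.\end{cases}$$
Up to a share $x/y$ of the variance can therefore be made short-lived at no first-order cost. Beyond that share, the optimal reward falls.

**Long seasons.** The dependence on $p$ in Theorem 2 is necessary. Consider $R(t)=\alpha R(t-p)+\sqrt{1-\alpha^2}\,\epsilon(t)$. The residue classes modulo $p$ are independent AR-1 problems, and in each of them the data from the others act as private randomness. By Theorem 1, $V_k$ is bounded in terms of $\alpha$ alone. However, (2) gives $\Gamma_k\ge\alpha\sqrt{2\log p}$ for $k\ge p$.

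## 8. Extension to Long-Memory Rewards

Call the model *monotone* if every coordinate of $c_n$ is nonnegative and nonincreasing in $n$. Examples include fractionally integrated noise with positive memory parameter, and sums of any number of independent AR-1 processes with nonnegative parameters.

**Theorem 3.** *For every monotone model and every $k\ge2$, NEST can be tuned, with one color per level, so that*
$$\Gamma_k-C\,\Gamma_k^{3/4}\le V(\mathrm{NEST})\le V_k\le\Gamma_k .$$

This determines when adding arms can raise the reward without limit.

**Corollary 2.** *For a monotone model, $\sup_kV_k<\infty$ if and only if*
$$\sum_{n\ge2}\frac{\sqrt{q(n)}}{n\sqrt{\log n}}<\infty .$$
*Convergence of this series is sufficient for every model, monotone or not.*

Both proofs are in Appendix D. The series has the form of the classical Dudley–Fernique condition for continuity of Gaussian paths (see Dudley 1967), with long lags in place of short distances.

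Any polynomial decay of $q$ gives a bounded reward, even when the correlations are not summable. For the monotone model with $d=1$ and $q(n)=(\log(e+n))^{-\beta}$, $\beta>0$, the reward is bounded exactly when $\beta>1$.

## 9. Conclusion and Future Directions

We determined the optimal reward of many-armed AR bandits to first order, and showed that nested tournaments attain it. Several questions remain. We do not know whether the exponent $3/4$ in Theorem 3 is optimal. The example of long seasons shows that arbitrary stationary Gaussian rewards need a different formula. It would also be useful to treat arms with different laws, where the learner must divide each time scale among several types of arm.

## Appendix A. Missing Proof of Section 2

*Proof of Lemma 1.* The function $F_k$ is piecewise linear, with vertices at $\log\nu_l$ for some integers $1=\nu_0<\dots<\nu_m=k$. Let $U_l=[\nu_{l-1},\nu_l)$ for $1\le l<m$, and $U_m=[\nu_{m-1},\infty)$. Piece $l$ has length $h_l=\log(\nu_l/\nu_{l-1})$ and rise $\sum_{s\in U_l}|c_s|^2$. Write its slope as $2\sigma_l^2$ with $\sigma_l\ge0$. Then $\sigma_l$ is nonincreasing and $\Gamma_k=2\sum_l\sigma_lh_l$.

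Let $x$ be admissible, so that $x_0=0$, and put $z_l=\frac12\sum_{s\in U_l}x_s^2$. By Cauchy–Schwarz,
$$\sum_{s\in U_l}|c_s|x_s\le2\sigma_l\sqrt{h_lz_l}\le\sigma_l(h_l+z_l).$$
The partial sums of $z_l$ are at most those of $h_l$. Summation by parts gives $\sum_l\sigma_lz_l\le\sum_l\sigma_lh_l$, and so $\sum_s|c_s|x_s\le\Gamma_k$.

For equality, take $x_0=0$ and $x_s=|c_s|/\sigma_l$ on $U_l$, with $x_s=0$ if $\sigma_l=0$. Then $z_l\le h_l$ for every $l$. For $\nu_{l-1}\le n<\nu_l$, the majorant property gives
$$\sum_{\nu_{l-1}\le s<n}|c_s|^2\le2\sigma_l^2\log(n/\nu_{l-1}).$$
Hence this sequence is admissible. ∎

## Appendix B. Missing Proof of Section 5

*Proof of Proposition 1.* In our example, exploiting a seasonal component forces the learner to change arms in every round. This prevents it from exploiting a fast component.

**The model.** Let $P$ be a large integer and $\Lambda=P^6$. Choose $k\ge2P$ so large that
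$$v:=\frac{\Lambda^2}{2\log k}\le\frac12,\qquad\sqrt{2v\log(k/P)}\ge\Lambda-1 .$$
Let $\mathbf u_t\in\mathbb R^2$ be the unit vector at angle $2\pi t/P$, and set
$$R_i(t)=\sqrt{1-v}\,X_i(t)+\sqrt v\,\langle w_i(t),\mathbf u_t\rangle .$$
Here $X_i$ and the two coordinates of $w_i$ are independent AR-1 processes of variance one. The parameter of $X_i$ is $e^{-1/P}$, and that of $w_i$ is $\beta$. Rotating the time-$s$ innovation of $w_i$ by $-2\pi s/P$ shows that the second term has coefficients $\sqrt{v(1-\beta^2)}\,\beta^n\mathbf u_n$. So the model has order at most 3.

The *season* of arm $i$ in round $s$ is the residue $r$ modulo $P$ that maximizes $\langle w_i(s),\mathbf u_r\rangle$. Take $\beta<1$ close enough to one that two conditions hold:

- $\beta^k\ge1-1/\Lambda$;
- with probability at least $1-1/P$, no arm changes season in a given window of $P^2$ rounds.

**The forecast value.** In Lemma 1, let $x$ have squared norm $2\log P$ on the lags $[P,2P)$, and squared norm $2\log(k/P)$ on the lags from $k$ onward. This gives the lower bound below. Bounding the two components separately, by (2) and Section 7, gives the upper bound:
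$$\Lambda-2+c\sqrt{\log P}\le\Gamma_k\le\Lambda+C\sqrt{\log P}.$$
It remains to show that $V_k\le\Lambda+C$.

**The seasonal reward.** Call the pull in round $s$ *off-season* if the pulled arm's season is not $s$ modulo $P$. Let $\omega_s$ be the probability of this event. On it, the angle between $w_{I_s}(s)$ and $\mathbf u_s$ is at least $\pi/P$, so its cosine is at most $1-2/P^2$.

For $z\ge0$, a union bound gives $\mathbb P(\max_i|w_i(s)|>\sqrt{2\log k}+z)\le e^{-z^2/2}$. Hence $\mathbb E(\sqrt v\max_i|w_i(s)|-\Lambda)^+\le1$. The expected seasonal reward in round $s$ is therefore at most
$$\Lambda+1-2P^4\omega_s .$$

**The fast reward.** Fix $t\ge P^2$. Write $X_i(t)=\sum_{l\ge1}X_i^{(l)}$, where $X_i^{(l)}$ collects the lags in $[(l-1)P,lP)$. Then $\|X_i^{(l)}\|\le e^{1-l}$.

Let $\Omega$ be the event that the window $(t-P^2,t]$ contains no change of season and no off-season pull. On $\Omega$, arm $I_t$ is pulled within this window only in rounds congruent to $t$ modulo $P$.

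Apply Lemma 2 with $n=lP$. On $\Omega$, the round $\theta$ lies in a fixed set of size $l$ if $l\le P$, and of size $lP\le l^2$ otherwise. Thus
$$\mathbb E\big[|X_{I_t}(t)|\mathbf 1_\Omega\big]\le\sum_ll^2e^{1-l}\le C .$$
Lemma 2 also gives $\|X_{I_t}(t)\|\le\sum_l\sqrt{lP}\,e^{1-l}\le C\sqrt P$. By Cauchy–Schwarz,
$$\mathbb E|X_{I_t}(t)|\le C+C\sqrt{P\,\mathbb P(\Omega^c)}\le C+CP\sum_{t-P^2<s\le t}\omega_s .$$

Add the two rewards and sum over rounds. Each $\omega_s$ has total coefficient at most $CP^3-2P^4$, which is negative for large $P$. Hence $V_k\le\Lambda+C$. ∎

## Appendix C. Missing Proof of Section 6

*Proof of Lemma 4.* We work in the complexification of $E$. Since band $l$ is quiet, every relaxation time is either less than $n_{l-1}$ (*fast*) or at least $n_{l+2}$ (*slow*). Let $E_s$ be the sum of the generalized eigenspaces of the slow eigenvalues. Let $Q$ be the orthogonal projection onto its orthogonal complement in $E$.

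**The fast part.** Let $L_f$ be the restriction of $QL$ to the range of $Q$. It is a contraction whose eigenvalues are the fast ones. Since $E_s$ is invariant, $QL^n=L_f^nQ$.

In Schur form, $L_f$ is a diagonal matrix of norm at most $\varrho=e^{-1/n_{l-1}}$ plus a strictly triangular matrix of norm at most 2. In the expansion of $L_f^n$, any product with at least $p$ strictly triangular factors vanishes. Since $\varrho^{-1}\le e$,
$$\|Qg_n\|\le\|L_f^n\|\le\sum_{s<p}\binom ns2^s\varrho^{n-s}\le p(2en)^p\varrho^n .$$
Taking $n=n_l$ and using (4), we get
$$\|Qg_{n_l}\|\le p(2e)^p\exp\big(p\lambda_{l-1}^2-2\lambda_{l-1}^A\big)\le C_p\lambda_l^{-4}.$$

**The slow part.** Let $h=n_{l+1}-n_l$ and $y=g_{n_l}-Qg_{n_l}$. Then $y\in E_s$ and $\|y\|\le1$. All singular values of $L^h$ on $E_s$ are at most one, so the smallest is at least their product. This product is the modulus of the determinant, which is at least $e^{-ph/n_{l+2}}$. The first $h$ entries of $y$ therefore have squared norm
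$$\|y\|^2-\|L^hy\|^2\le\frac{2ph}{n_{l+2}}\le p\lambda_l^{-8}.$$

Finally, $\sqrt{\mu_l}$ is the norm of the first $h$ entries of $g_{n_l}=y+Qg_{n_l}$. The triangle inequality completes the proof. ∎

## Appendix D. Missing Proofs of Section 8

*Proof of Theorem 3.* We use Steps 1–3 of Section 6 with $A=8$. We may assume that $G$ is large, since otherwise the claimed lower bound is nonpositive for a suitable $C$.

For $a\ge b\ge0$ we have $(a-b)^2\le a^2-b^2$. Monotonicity therefore gives $\|g_n-g_{n'}\|^2\le q(n)-q(n')$ for $n\le n'$. By (7), a single color achieves $\delta_j\le3\sqrt{\mu_{l_j}}$.

**Placing the levels.** Set $\gamma=G^{-1/4}$ and $u_j=G^{3/2}(1+\gamma)^j$. Let $J$ be the least index with $u_J\ge\log k$. By (2), $\log k\ge(G-1)^2/2>u_0$, so $J\ge1$.

Fix $1\le j\le J$. By (4), a band that starts at or below $e^{u_j}$ has $\lambda_l\le2u_j$. Its logarithmic length is thus at most $9\log u_j$. The interval $[e^{u_{j-1}},e^{u_j}]$ has logarithmic length at least $\gamma u_j/2\ge u_j^{5/6}/2$. So it contains at least $\gamma u_j/(20\log u_j)$ whole bands. Let $l_j$ be one of least mass among them.

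Since $u_{j-1}<\log k$, inequality (2) gives $q(n)\le G^2/u_j$ for all $n\ge e^{u_{j-1}}$. Hence
$$v_j\le\frac{G^2}{u_j},\qquad\mu_{l_j}\le\frac{20G^2\log u_j}{\gamma u_j^2}.$$

**Group sizes.** Let $x$ attain the maximum in Lemma 1. Put
$$h_j=\frac12\sum_{a_j\le s<a_{j+1}}x_s^2,\qquad y_j=\frac{h_j}{(1+\gamma)^2}.$$
Admissibility gives $\sum_{i\le j}h_i\le\log\min(a_{j+1},k)\le u_{j+1}$. So $\sum_{i\le j}y_i\le u_{j-1}\le\log\min(a_j,k)$, and (5) holds. By Cauchy–Schwarz,
$$\sum_j\sqrt{2y_jv_j}\ge\frac{\Gamma_k-\sqrt{2\log a_1}}{1+\gamma}\ge\Gamma_k-CG^{3/4}.$$

**Error terms.** Summing geometric series gives
$$\sum_j\sqrt{v_j}\le CG\gamma^{-1}u_0^{-1/2}=CG^{1/2}$$
and
$$\sum_j\delta_j\sqrt{2y_j}\le CG\gamma^{-1/2}\sum_j\sqrt{\frac{\log u_j}{u_j}}\le CG\gamma^{-3/2}u_0^{-5/12}=CG^{3/4}.$$
Substituting these bounds into (6) proves the theorem. ∎

*Proof of Corollary 2.* Let $t_j=2^{2^j}$ and $s_j=\sqrt{q(t_j)}$ for $j\ge0$. The sum of $1/(n\sqrt{\log n})$ over $[t_j,t_{j+1})$ is of order $2^{j/2}$. Since $q$ is nonincreasing, the series in the corollary converges exactly when $\Sigma=\sum_j2^{j/2}s_j$ does.

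Applying Cauchy–Schwarz on the intervals $[t_j,t_{j+1})$ in Lemma 1 gives $\Gamma_k\le C(1+\Sigma)$. Together with Theorem 1, this proves sufficiency for every model.

Conversely, take $k=t_m$. Consider the blocks $[t_j,t_{j+1})$ for $j<m$, and $[t_m,\infty)$ for $j=m$. On block $j$, let $x$ be proportional to $(|c_s|)$ with squared norm $\log t_j$, or zero if the block has no mass. This sequence is admissible, because $\sum_{i\le j}\log t_i\le2\log t_j$. Using $\sqrt{s_j^2-s_{j+1}^2}\ge s_j-s_{j+1}$ and summing by parts, we obtain
$$\Gamma_k\ge\sqrt{\log2}\,\big(1-2^{-1/2}\big)\sum_{j\le m}2^{j/2}s_j .$$
If $\Sigma=\infty$, then $\Gamma_k$ is unbounded. For a monotone model, Theorem 3 shows that $V_k$ is unbounded as well. ∎
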